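# Congruences for the Parallel Composition of Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Hermanns and Turrini state that cooperative probabilistic bisimilarity of finite interval MDPs is a congruence for a synchronous product and for interleaving. We show that the statement about the product is false, and we replace it in two ways. Keeping the two operators, we determine the coarsest congruence contained in bisimilarity. We do the same for interval-arithmetic composition over any finite synchronisation alphabet. Keeping bisimilarity, we construct a polynomial-time synchronous product for which it is a congruence. This product is sound, has no more states than the original one, and is at least as precise. It is not associative. When components may share atomic propositions, no product with these guarantees and polynomially many actions can be. When synchronised and interleaved actions are mixed, a polynomial-time repair with the corresponding guarantees exists if and only if P = NP.

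*Keywords:* Interval MDP, Parallel Composition, Probabilistic Bisimulation, Coarsest Congruence

## 1. Introduction

The transition probabilities of a system are often known only within bounds. An *interval Markov decision process* (IMDP) records these bounds alongside the nondeterministic choices of an ordinary MDP. Large IMDPs are usually assembled from components, and one would like to replace a component by a smaller equivalent one before assembling them. This is legitimate when the equivalence is a congruence for the composition operator.

The difficulty is that the products of distributions from two interval sets do not in general form an interval set. Multiplying the bounds gives an IMDP again, but it admits spurious distributions. Hashemi, Hermanns and Turrini [1] define a synchronous product $\otimes$ of this kind. Their main result states that probabilistic bisimilarity $\sim$ is a congruence for $\otimes$ [1, Theorem 2] and for interleaving [1, Theorem 3]. They also point out a defect in an earlier treatment [3] of composition that mixes synchronisation and interleaving, and they leave that case aside.

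The result on interleaving is correct. The result on $\otimes$ is not: replacing a component by a bisimilar one can change a maximal next-step probability from $1/n$ to $1$ (Example 1). Either the equivalence or the operator has to change. We treat both options, for finite IMDPs and the cooperative semantics of [1].

Suppose first that the operators are kept. Two components give bisimilar $\otimes$-products with every partner exactly when their lower and upper bound matrices can be lumped together. This is decidable in polynomial time, and one biased coin, depending on the number of states, is a complete test (Theorem 1). For $\otimes$ and interleaving together, the coarsest congruence inside $\sim$ must also respect self-loops (Theorem 5). We also determine the coarsest congruence for the mixed case, with bounds multiplied on any finite set of synchronised actions (Theorem 4).

Suppose instead that $\sim$ is kept. Taking bisimulation quotients before composing would restore congruence, but deciding $\sim$ is coNP-complete [3]. We give a product $\boxtimes$ that is computable in polynomial time and preserves $\sim$. In the simulation order it lies between the exact product and $\otimes$ (Theorem 2). So the statement of [1] holds with $\boxtimes$ in place of $\otimes$, with no additional states and no loss of precision.

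Two limits accompany this repair. If components may share atomic propositions, every such product with polynomially many actions fails to be associative (Theorem 3). In the mixed case, a polynomial-time repair of this kind exists if and only if P = NP (Theorem 6).

**Related work.** Interval specifications go back to Jonsson and Larsen [4]. The bisimilarity used here is from [2], and a competitive variant, which we do not treat, is studied in [5]. The imprecision of multiplying bounds is well known, and tighter relaxations outside the class of IMDPs are developed in [6, 7]. The closest recent work is by Mertens, Quatmann and Katoen [8]. They obtain assume-guarantee rules for convex robust automata and show that such rules do not carry over directly to interval-arithmetic composition. We study bisimulation congruences, for operators whose result is again an IMDP.

Our lumping is bisimulation of weighted automata, whose compatibility with products is known [9]. Cardelli et al. [10] lump lower and upper bounds simultaneously in continuous time. The new part of our characterisations is that these conditions are *necessary*. For probabilistic automata without intervals, a coarsest-congruence theorem appears in [11]. The product $\boxtimes$ uses interval abstraction, as in [12], over a partition chosen to be invariant under bisimilarity.

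**Organization of the paper.** Section 2 fixes notation and Section 3 introduces the equivalences. Section 4 treats the synchronous product. Section 5 adds interleaving and synchronisation alphabets, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be a finite set and $\Delta(X)$ the set of distributions on it. For $g\colon X\to\mathbb R$ and $B\subseteq X$, put $g(B)=\sum_{x\in B}g(x)$. We write $(g\times g')(x,y)=g(x)g'(y)$. For vectors $0\le \ell\le u$, the *box* with these bounds is
$$\mathrm{Box}(\ell,u)=\{\mu\in\Delta(X)\mid \ell\le\mu\le u\}.$$
The bounds are *tight* if every $\ell(x)$ and every $u(x)$ is attained in the box. The following fact is standard [13].

**Lemma 1.** *The image of $\mathrm{Box}(\ell,u)$ under a map $\pi\colon X\to Y$ is the box with bounds $\ell(\pi^{-1}y)$ and $u(\pi^{-1}y)$. In particular, on a nonempty box, $\mu(B)$ ranges over*
$$\big[\max\{\ell(B),\,1-u(X\setminus B)\},\ \min\{u(B),\,1-\ell(X\setminus B)\}\big].$$

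*Proof.* The sum of the intervals $[\ell(x),u(x)]$ over $x\in B$ is $[\ell(B),u(B)]$. Apply this to each fibre of $\pi$. For the second claim, use the fibres $B$ and $X\setminus B$. ∎

### 2.1. Interval Markov Decision Processes

**Definition 1.** An *IMDP* $\mathfrak I$ consists of a finite state set $S$, an initial state, a finite action set, a labelling $L$ of states by finite sets of atomic propositions, and intervals $[\ell_a(s,t),u_a(s,t)]\subseteq[0,1]$. Put $\mathcal P(s,a)=\mathrm{Box}(\ell_a(s,\cdot),u_a(s,\cdot))$. An action $a$ is *enabled* in $s$ if $u_a(s,\cdot)\neq0$, and then $\mathcal P(s,a)$ must be nonempty. The distributions *feasible* in $s$ form the set
$$\mathcal P(s)=\operatorname{conv}\bigcup_a\mathcal P(s,a).$$

Except in Sections 5.1 and 5.3, every state enables some action. We assume that the bounds of enabled actions are tight. By Lemma 1, this can be arranged in polynomial time without changing any $\mathcal P(s,a)$. In complexity statements, bounds are rationals written in binary.

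For $B\subseteq S$, let $\underline p(s,B)$ and $\overline p(s,B)$ be the minimum and maximum of $\mu(B)$ over $\mathcal P(s)$. Lemma 1 computes them in polynomial time. The *folded bounds* are $\ell(s,t)=\underline p(s,\{t\})$ and $u(s,t)=\overline p(s,\{t\})$, and they are tight. Their sums over $t\in B$ satisfy
$$\ell(s,B)\le\underline p(s,B)\le\overline p(s,B)\le u(s,B).\tag{1}$$

### 2.2. Synchronous Products and Simulation

In both products below, states and initial states are pairs, and the label of a pair is the union of the two labels.

The *exact product* $\mathfrak I\times\mathfrak K$ has, in state $(s,v)$, one action with the single distribution $\mu\times\nu$ for each vertex $\mu$ of some $\mathcal P(s,a)$ and each vertex $\nu$ of some $\mathcal P(v,b)$. Hence
$$\mathcal P((s,v))=\operatorname{conv}\{\mu\times\nu\mid\mu\in\mathcal P(s),\ \nu\in\mathcal P(v)\}.$$
This is the product of the unfoldings in [1]. It may have exponentially many actions.

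The product of [1, Definition 10] folds these actions into one by taking coordinatewise minima and maxima. Since probabilities are nonnegative, it has the following explicit form.

**Definition 2.** The *folded product* $\mathfrak I\otimes\mathfrak K$ has one action. Its interval from $(s,v)$ to $(t,w)$ is
$$[\ell(s,t)\,\ell(v,w),\ u(s,t)\,u(v,w)].$$

These bounds are attained by product distributions, so they are tight.

A relation between states is a *simulation* if related states $s,t$ have equal labels and every $\mu\in\mathcal P(s)$ has a coupling with some $\nu\in\mathcal P(t)$ that is supported in the relation. We write $s\preceq t$ if some simulation relates $s$ to $t$, and we compare IMDPs through their initial states.

We use three standard facts [14]: $\preceq$ is a preorder, bisimilar states simulate each other, and $\times$ is monotone for $\preceq$. If $\mathfrak I\preceq\mathfrak J$, then $\mathfrak J$ is a sound over-approximation of $\mathfrak I$. The identity relation shows that $\mathfrak I\times\mathfrak K\preceq\mathfrak I\otimes\mathfrak K$.

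**Definition 3.** A binary operator $\circ$ on IMDPs is a *faithful product* if
$$\mathfrak I\times\mathfrak K\preceq\mathfrak I\circ\mathfrak K\preceq\mathfrak I\otimes\mathfrak K\qquad\text{for all }\mathfrak I,\mathfrak K.$$

Thus a faithful product is sound and at least as precise as $\otimes$. Its state space is unrestricted.

## 3. Probabilistic Bisimulation and Lumping

For an equivalence $R$ on $S$, a subscript $R$ denotes the image in $\Delta(S/R)$, as in $\mathcal P_R(s)$.

**Definition 4.** Let $R$ be an equivalence that relates only states with equal labels. In the following conditions, $(s,t)$ ranges over $R$ and $C$ over $S/R$.

- $R$ is a *bisimulation* [2] if $\mathcal P_R(s)=\mathcal P_R(t)$.
- $R$ is a *lumping* if $\ell(s,C)=\ell(t,C)$ and $u(s,C)=u(t,C)$.
- $R$ is a *loop lumping* if $u(s,C)=u(t,C)$, $\ell(s,s)=\ell(t,t)$ and $u(s,s)=u(t,t)$.

We write $\mathfrak I_1\sim\mathfrak I_2$, $\mathfrak I_1\approx\mathfrak I_2$ and $\mathfrak I_1\approx^\circ\mathfrak I_2$, respectively, if such a relation on the disjoint union relates the initial states.

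Each condition is an equality between data of $s$ and data of $t$, and it remains true when classes are merged. Consequently there is a largest relation of each kind, and the three relations on IMDPs are equivalences. Moreover, for an equivalence generated by a set of pairs, it suffices to check the conditions on the generating pairs.

If each state enables just one action, every lumping is a bisimulation by Lemma 1. The converse fails because of the gaps in (1). The next lemma shows that a sufficiently biased coin makes the outer terms of (1) observable.

For $n\ge2$, let $\nu_n(\mathsf h)=1/n$ and $\nu_n(\mathsf t)=1-1/n$. The *coin* $\mathfrak D_n$ is the Markov chain on $\{\mathsf h,\mathsf t\}$ that starts in $\mathsf t$ and moves according to $\nu_n$ from both states. State $\mathsf t$ is unlabelled, and $\mathsf h$ carries a fresh proposition *heads*.

**Lemma 2.** *Let $(\ell,u)$ be tight bounds on $X$, where $|X|\le n$ and $n\ge2$, and let $B\subseteq X$. On $\mathrm{Box}(\ell\times\nu_n,u\times\nu_n)$, the probability of $B\times\{\mathsf h\}$ ranges exactly over $[\ell(B)/n,\,u(B)/n]$.*

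*Proof.* Since $u(x)$ is attained, $u(x)-\ell(x)\le1-\ell(X)$. Since $\ell(x)$ is attained, $u(x)-\ell(x)\le u(X)-1$. Summing over $B$ gives
$$\frac{u(B)-\ell(B)}n\le\min\{1-\ell(X),\ u(X)-1\}.$$
By Lemma 1, the endpoints of the range are
$$\max\Big\{\frac{\ell(B)}n,\ 1-u(X)+\frac{u(B)}n\Big\}\quad\text{and}\quad\min\Big\{\frac{u(B)}n,\ 1-\ell(X)+\frac{\ell(B)}n\Big\}.$$
By the inequality, each equals its first entry. ∎

Let $\mathrm{hd}(\mathfrak J)$ be the maximal probability that the successor of the initial state satisfies *heads*. This quantity is monotone for $\preceq$ and invariant under $\sim$.

## 4. Compositional Reasoning for the Synchronous Product

### 4.1. What the Folded Product Preserves

**Example 1.** Let $\mathfrak X_n$ have $n$ unlabelled states and one action that allows every distribution. The universal relation shows that $\mathfrak X_n\sim\mathfrak X_1$.

For $n\ge2$, the interval leading to each state $(x,\mathsf h)$ of $\mathfrak X_n\otimes\mathfrak D_n$ is $[0,1/n]$, and all lower bounds are $0$. The uniform distribution on these $n$ states is therefore feasible. Hence
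$$\mathrm{hd}(\mathfrak X_n\otimes\mathfrak D_n)=1,\qquad\mathrm{hd}(\mathfrak X_1\otimes\mathfrak D_n)=1/n.$$
This refutes [1, Theorem 2], already with components of at most two states. ◆

The error lies in [1, Lemma 5], which claims that folding preserves bisimilarity. Its proof takes the class bounds after folding to be the inner terms of (1). By Lemma 1, they are the outer terms.

**Theorem 1.** *The relation $\approx$ is a congruence for $\otimes$ and is decidable in polynomial time. If $\mathfrak I_1$ and $\mathfrak I_2$ each have at most $n$ states, where $n\ge2$, the following are equivalent:*

1. *$\mathfrak I_1\approx\mathfrak I_2$;*
2. *$\mathfrak I_1\otimes\mathfrak K\sim\mathfrak I_2\otimes\mathfrak K$ for every IMDP $\mathfrak K$;*
3. *$\mathfrak I_1\otimes\mathfrak D_n\sim\mathfrak I_2\otimes\mathfrak D_n$.*

*Proof.* Let $\mathfrak I$ be the disjoint union of $\mathfrak I_1$ and $\mathfrak I_2$. To compute its largest lumping, start from label equality and split classes according to the numbers $\ell(s,C)$ and $u(s,C)$. The partition is stable after at most $|S|$ rounds.

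Let $R$ be a lumping. In $\mathfrak I\otimes\mathfrak K$, the bounds from $(s,v)$ to $C\times\{w\}$ sum to $\ell(s,C)\ell(v,w)$ and $u(s,C)u(v,w)$. So $R\times\mathrm{Id}$ is a lumping. By symmetry of $\otimes$, this proves the congruence claim. The product has one action, so $R\times\mathrm{Id}$ is also a bisimulation. Thus (1) implies (2), which implies (3).

Assume (3). Let $R$ be the equivalence generated by the pairs $(s,t)$ for which $(s,c)$ and $(t,c)$ are bisimilar in $\mathfrak I\otimes\mathfrak D_n$ for some $c$. It relates the initial states. Since *heads* is fresh, $R$ respects labels and bisimilarity on the product is contained in $R'=R\times\mathrm{Id}$.

A generating pair therefore satisfies $\mathcal P_{R'}((s,c))=\mathcal P_{R'}((t,c))$. For each class $C$, the probability of $C\times\{\mathsf h\}$ thus has the same range from both states. Apply Lemma 2 within the component containing $s$, and within the one containing $t$. It gives $\ell(s,C)=\ell(t,C)$ and $u(s,C)=u(t,C)$. Hence $R$ is a lumping. ∎

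### 4.2. A Product That Preserves Bisimilarity

By Theorem 1, it is enough to transform bisimilar components into $\approx$-equivalent ones before multiplying. This can be done without deciding bisimilarity.

**Definition 5.** Let $R_0$ be label equality on $\mathfrak I$. Let $R_{i+1}$ consist of the pairs $(s,t)\in R_i$ such that
$$\underline p(s,C)=\underline p(t,C)\quad\text{and}\quad\overline p(s,C)=\overline p(t,C)\qquad\text{for all }C\in S/R_i.$$
Let $R_\infty$ be the limit of this sequence. The IMDP $\mathsf N(\mathfrak I)$ has state set $S/R_\infty$, the inherited labels and initial state, and one action. Its interval from $[s]$ to $C$ is $[\underline p(s,C),\overline p(s,C)]$. Define
$$\mathfrak I\boxtimes\mathfrak K=\mathsf N(\mathfrak I)\otimes\mathsf N(\mathfrak K).$$

**Lemma 3.** *$\mathsf N(\mathfrak I)$ is well defined, has tight bounds, and is computable in polynomial time. Moreover, $\mathfrak I\preceq\mathsf N(\mathfrak I)$, and $\mathfrak I_1\sim\mathfrak I_2$ implies $\mathsf N(\mathfrak I_1)\approx\mathsf N(\mathfrak I_2)$.*

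*Proof.* The refinement is stable after at most $|S|$ rounds, each taking polynomial time. Stability makes the intervals independent of the representative $s$. The images of the distributions in $\mathcal P(s)$ satisfy the new bounds and attain each of them. So the bounds are tight, and the graph of $s\mapsto[s]$ is a simulation.

Now run the refinement on the disjoint union of $\mathfrak I_1$ and $\mathfrak I_2$, with state sets $S_1$ and $S_2$. No transition leaves $S_j$, so each $R_i$ restricts on $S_j$ to the relation computed for $\mathfrak I_j$ alone.

By induction, each $R_i$ contains bisimilarity. Indeed, if $R_i$ does, then bisimilar states have the same set $\mathcal P_{R_i}$, and hence the same extreme probabilities for its classes. Thus $R_\infty$ relates the initial states.

For each class $C$ of $R_\infty$, the nonempty sets among $C\cap S_1$ and $C\cap S_2$ are states of $\mathsf N(\mathfrak I_1)$ and $\mathsf N(\mathfrak I_2)$. Pair them when both are nonempty. By stability, the resulting equivalence is a lumping. ∎

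The relation $R_\infty$ may merge states that are not bisimilar, so we must show that no precision is lost relative to $\otimes$. Say that $\mathfrak I$ *covers* $\mathfrak J$ if there is a map $\pi$ from the states of $\mathfrak I$ to those of $\mathfrak J$, preserving labels and the initial state, such that for all $s$ and $y$,
$$\ell(s,\pi^{-1}y)\le\ell(\pi s,y),\qquad u(\pi s,y)\le u(s,\pi^{-1}y).\tag{2}$$

**Lemma 4.** *Covering is reflexive and transitive, and it is preserved by $\otimes$ in both arguments. Every $\mathfrak I$ covers $\mathsf N(\mathfrak I)$. If $\mathfrak I$ has one action and covers $\mathfrak J$, then $\mathfrak J\preceq\mathfrak I$.*

*Proof.* The identity gives reflexivity. For transitivity, sum (2) over a fibre of the second map and then apply (2) for that map. For products, multiply the inequalities for the two factors. The claim about $\mathsf N(\mathfrak I)$ is (1).

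For the last claim, let $\nu\in\mathcal P(\pi s)$. By (2) and Lemma 1, $\nu$ is the image of some $\mu\in\mathrm{Box}(\ell(s,\cdot),u(s,\cdot))$. This box equals $\mathcal P(s)$, because $\mathfrak I$ has one action. Putting mass $\mu(t)$ on $(\pi t,t)$ couples $\nu$ with $\mu$. So the pairs $(\pi s,s)$ form a simulation. ∎

**Theorem 2.** *The operator $\boxtimes$ has the following properties.*

1. *Bisimilarity is a congruence for $\boxtimes$.*
2. *$\mathfrak I\boxtimes\mathfrak K$ is computable in polynomial time. It has one action and no more states than $\mathfrak I\otimes\mathfrak K$.*
3. *It is a faithful product. More generally, let $E^\times$, $E^\boxtimes$ and $E^\otimes$ be the values of one bracketed product of at least two IMDPs under the three operators. Then $E^\times\preceq E^\boxtimes\preceq E^\otimes$.*

*Proof.* Part (1) follows from Lemma 3 and Theorem 1, and part (2) from Lemma 3.

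For (3), we show by induction that $E^\times\preceq E^\boxtimes$ and that $E^\otimes$ covers $E^\boxtimes$. Both claims are trivial for a single IMDP. If $E$ has factors $E_1$ and $E_2$, then Lemma 3 and monotonicity of $\times$ give
$$E_1^\times\times E_2^\times\preceq\mathsf N(E_1^\boxtimes)\times\mathsf N(E_2^\boxtimes)\preceq\mathsf N(E_1^\boxtimes)\otimes\mathsf N(E_2^\boxtimes)=E^\boxtimes.$$
By induction and Lemma 4, $E_j^\otimes$ covers $\mathsf N(E_j^\boxtimes)$ for $j=1,2$. So $E^\otimes$ covers $E^\boxtimes$. Since $E^\otimes$ has one action, Lemma 4 yields $E^\boxtimes\preceq E^\otimes$. ∎

The gain in precision can be large. In Example 1, $\mathrm{hd}(\mathfrak X_n\boxtimes\mathfrak D_n)$ is the exact value $1/n$, whereas $\otimes$ gives $1$.

### 4.3. Associativity

The next lemma says that a small IMDP cannot keep a fair coin independent of a large uncertain choice. We use it here and again in Section 5.3.

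**Lemma 5.** *Let $\mathfrak E\preceq\mathfrak J\preceq\mathfrak G$. For $1\le i\le2k$ and $c\in\{\mathsf h,\mathsf t\}$, let $e_{i,c}$ be distinct states of $\mathfrak E$ and $g_{i,c}$ distinct states of $\mathfrak G$, where $g_{i,c}$ satisfies heads exactly when $c=\mathsf h$. Assume the following.*

1. *For each $k$-element set $Y$ of indices, the uniform distribution on the $2k$ states $e_{i,c}$ with $i\in Y$ is feasible in the initial state of $\mathfrak E$.*
2. *Every distribution feasible in the initial state of $\mathfrak G$ is supported on the $g_{i,c}$ and gives each of them at most $1/(2k)$.*
3. *$e_{i,c}\preceq g_{j,d}$ holds only if $(i,c)=(j,d)$.*

*If $\mathfrak J$ has fewer than $\binom{2k}k$ actions, then $\mathrm{hd}(\mathfrak J)>1/2$.*

*Proof.* Let $Z_{i,c}$ be the set of states $z$ of $\mathfrak J$ with $e_{i,c}\preceq z\preceq g_{i,c}$. By (3), such a state is simulated by no other $g_{j,d}$. So these sets are disjoint. By (2), each has mass at most $1/(2k)$ under every distribution feasible in the initial state of $\mathfrak J$.

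Fix $Y$, and match the distribution in (1) by a distribution $\sigma$ of $\mathfrak J$. Each state in the support of $\sigma$ simulates some $e_{i,c}$ with $i\in Y$. It is also simulated by some $g_{j,d}$, so by (3) it lies in $Z_{i,c}$.

Write $\sigma$ as a convex combination of distributions belonging to single actions, and let $\sigma_Y$ be one with positive weight. It is supported on the $2k$ sets $Z_{i,c}$ with $i\in Y$, so it gives each exactly $1/(2k)$. In particular, it gives *heads* probability $1/2$.

By the pigeonhole principle, there are $Y\ne Y'$ such that $\sigma_Y$ and $\sigma_{Y'}$ belong to the same action. Choose $i\in Y\setminus Y'$ and $i'\in Y'\setminus Y$. There are $z\in Z_{i,\mathsf t}$ and $z'\in Z_{i',\mathsf h}$ with
$$\sigma_Y(z)>0=\sigma_{Y'}(z),\qquad\sigma_{Y'}(z')>0=\sigma_Y(z').$$
Moving a small amount of mass from $z$ to $z'$ keeps $\sigma_Y$ within the intervals of this action. It raises the probability of *heads* above $1/2$. ∎

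**Theorem 3.** *Let $\circ$ be a faithful product whose number of actions is polynomially bounded in the size of its operands, which may share atomic propositions. If $\sim$ is a congruence for $\circ$, then $\circ$ is not associative up to $\sim$.*

*Proof.* Let $\mathfrak B_k$ have one action and an unlabelled initial state, with interval $[0,1/k]$ to each of $2k$ absorbing states labelled $\{p_1\},\dots,\{p_{2k}\}$. Let $\mathfrak O_k$ have a single state, labelled $\{p_1,\dots,p_{2k}\}$.

Put $\mathfrak J=\mathfrak D_2\circ\mathfrak B_k$. Lemma 5 applies to $\mathfrak D_2\times\mathfrak B_k\preceq\mathfrak J\preceq\mathfrak D_2\otimes\mathfrak B_k$, with its third assumption ensured by the labels. For large $k$ we obtain
$$\mathrm{hd}\big((\mathfrak D_2\circ\mathfrak B_k)\circ\mathfrak O_k\big)\ge\mathrm{hd}(\mathfrak J\times\mathfrak O_k)=\mathrm{hd}(\mathfrak J)>1/2.$$

All states of $\mathfrak B_k\otimes\mathfrak O_k$ have the label of $\mathfrak O_k$. By faithfulness, so do all reachable states of $\mathfrak B_k\circ\mathfrak O_k$. Hence $\mathfrak B_k\circ\mathfrak O_k\sim\mathfrak O_k$, and congruence gives
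$$\mathrm{hd}\big(\mathfrak D_2\circ(\mathfrak B_k\circ\mathfrak O_k)\big)=\mathrm{hd}(\mathfrak D_2\circ\mathfrak O_k)\le\mathrm{hd}(\mathfrak D_2\otimes\mathfrak O_k)=1/2.\qquad∎$$

A faithful product can therefore have any two of polynomial size, congruence and associativity, but not all three. The operators $\boxtimes$, $\otimes$ and $\times$ realise the three pairs.

## 5. Interleaving and Synchronisation

### 5.1. Arbitrary Synchronisation Alphabets

Fix a finite set $\Sigma$ of actions, and call all other actions *internal*. Synchronisation can block, so we allow states without enabled actions here.

**Definition 6.** The IMDP $\mathfrak I\parallel_\Sigma\mathfrak K$ has the states, initial state and labels of the products above. For $a\in\Sigma$, its interval from $(s,v)$ to $(t,w)$ is
$$[\ell_a(s,t)\,\ell_a(v,w),\ u_a(s,t)\,u_a(v,w)].$$
Each internal action of either component becomes a separate internal action. It moves that component with its original intervals and leaves the other fixed.

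The operator $\parallel_\emptyset$ is the interleaving of [1]. Let $\mathcal P^\tau(s)$ be the convex hull of the sets $\mathcal P(s,a)$ with $a\notin\Sigma$.

**Definition 7.** Let $R$ be an equivalence whose pairs $(s,t)$ satisfy $L(s)=L(t)$ and $\mathcal P^\tau_R(s)=\mathcal P^\tau_R(t)$.

- $R$ is a *$\Sigma$-bisimulation* if its pairs also satisfy $\mathcal P_R(s,a)=\mathcal P_R(t,a)$ for all $a\in\Sigma$.
- $R$ is a *$\Sigma$-lumping* if its pairs also satisfy $\ell_a(s,C)=\ell_a(t,C)$ and $u_a(s,C)=u_a(t,C)$ for all $a\in\Sigma$ and all classes $C$.

The induced relations on IMDPs are $\sim_\Sigma$ and $\approx_\Sigma$.

The remarks after Definition 4 on largest relations and generating pairs apply again. Lemma 1 gives ${\approx_\Sigma}\subseteq{\sim_\Sigma}\subseteq{\sim}$. For $\Sigma=\emptyset$ the three relations coincide, so the next theorem contains [1, Theorem 3].

The coin is now replaced by an ordinary MDP $\mathfrak T_n$ with action set $\Sigma$. Its states are an initial state and the triples in $\Sigma\times\{\mathsf h,\mathsf t\}\times\{0,1\}$. Each state has its own fresh proposition. The last entry of a triple is its *parity*, and the initial state has parity $0$. From a state of parity $b$, action $a$ leads to $(a,c,1-b)$ with probability $\nu_n(c)$.

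**Theorem 4.** *The relation $\approx_\Sigma$ is the coarsest congruence for $\parallel_\Sigma$ contained in $\sim$. If $\mathfrak I_1$ and $\mathfrak I_2$ each have at most $n$ states, where $n\ge2$, then*
$$\mathfrak I_1\approx_\Sigma\mathfrak I_2\iff\mathfrak I_1\parallel_\Sigma\mathfrak T_n\sim\mathfrak I_2\parallel_\Sigma\mathfrak T_n.$$

*Proof.* Let $R$ be a $\Sigma$-lumping on the disjoint union $\mathfrak I$, and consider $R\times\mathrm{Id}$ on $\mathfrak I\parallel_\Sigma\mathfrak K$. For $a\in\Sigma$, the bounds from $(s,v)$ to $C\times\{w\}$ sum to $\ell_a(s,C)\ell_a(v,w)$ and $u_a(s,C)u_a(v,w)$. Writing $\delta$ for a point mass, the image of $\mathcal P^\tau((s,v))$ is the convex hull of
$$\{\mu\times\delta_v\mid\mu\in\mathcal P^\tau_R(s)\}\ \cup\ \{\delta_{[s]}\times\nu\mid\nu\in\mathcal P^\tau(v)\}.$$
All these data depend on $s$ only through its class, so $R\times\mathrm{Id}$ is a $\Sigma$-lumping. By symmetry, $\approx_\Sigma$ is a congruence. This also proves the forward implication.

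For the converse, let $R$ be generated by the pairs $(s,t)$ for which $(s,v)$ and $(t,v)$ are bisimilar in $\mathfrak I\parallel_\Sigma\mathfrak T_n$ for some $v$. Put $R'=R\times\mathrm{Id}$. As in Theorem 1, $R$ relates the initial states and respects labels, and a generating pair satisfies
$$\mathcal P_{R'}((s,v))=\mathcal P_{R'}((t,v)).\tag{3}$$

Let $b$ be the parity of $v$. Internal actions keep the second coordinate in $\{v\}$, while $a\in\Sigma$ moves it into $\{a\}\times\{\mathsf h,\mathsf t\}\times\{1-b\}$. These sets are pairwise disjoint. A convex combination whose second coordinate lies surely in one of them can therefore use only the corresponding actions. Restricting (3) to such distributions gives $\mathcal P^\tau_R(s)=\mathcal P^\tau_R(t)$ and
$$\mathcal P_{R'}((s,v),a)=\mathcal P_{R'}((t,v),a)\qquad(a\in\Sigma).$$
So $a$ is enabled in both $s$ and $t$ or in neither. In the first case, Lemma 2 shows that their summed bounds agree on every class. In the second, all bounds are zero. Thus $R$ is a $\Sigma$-lumping.

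Finally, two IMDPs related by any congruence contained in $\sim$ are bisimilar after composition with $\mathfrak T_n$. Hence they are related by $\approx_\Sigma$. ∎

If all actions of $\mathfrak I_1$ and $\mathfrak I_2$ lie in $\Sigma$, partition refinement decides $\approx_\Sigma$ in polynomial time, as in Theorem 1.

### 5.2. Interleaving Together with the Folded Product

We return to IMDPs in which every state enables an action. Although $\sim$ suffices for interleaving and $\approx$ suffices for $\otimes$, their intersection does not suffice when the operators are nested. The reason is that the self-loops of two interleaved components lead to the same state.

**Lemma 6.** *Let $C$ be a set of states of $\mathfrak I$, and let $\chi$ be $1$ if $s\in C$ and $0$ otherwise. The folded bounds of $\mathfrak I\parallel_\emptyset\mathfrak K$ from $(s,v)$ to itself are $\min\{\ell(s,s),\ell(v,v)\}$ and $\max\{u(s,s),u(v,v)\}$. All other lower bounds from $(s,v)$ are zero, and*
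$$\begin{aligned}u((s,v),C\times\{v\})&=u(s,C)+\chi\cdot\big(\max\{u(s,s),u(v,v)\}-u(s,s)\big),\\ u((s,v),C\times\{w\})&=\chi\cdot u(v,w)\qquad(w\ne v).\end{aligned}$$

*Proof.* A state $(t,v)$ with $t\ne s$ can be reached only by an action of $\mathfrak I$. Since $\mathfrak K$ also enables an action, the folded interval is $[0,u(s,t)]$. Symmetrically, the interval to $(s,w)$ with $w\ne v$ is $[0,u(v,w)]$. For $(s,v)$ itself, the extremes are taken over the actions of both components. No other state can be reached in one step. Summing over $C$ gives the formulas. ∎

Let $\mathfrak W$ be the Markov chain with states $0$ and $1$ that starts in $0$ and always moves to $1$. State $0$ is unlabelled, and state $1$ carries a fresh proposition.

**Theorem 5.** *The coarsest congruence for both $\otimes$ and $\parallel_\emptyset$ contained in $\sim$ is*
$${\simeq}\ =\ {\sim}\cap{\approx}\cap{\approx^\circ}.$$
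*Two IMDPs with at most $n$ states each, where $n\ge2$, are related by $\simeq$ if and only if they give bisimilar results in each of the three contexts*
$$[\,\cdot\,],\qquad[\,\cdot\,]\otimes\mathfrak D_n,\qquad([\,\cdot\,]\parallel_\emptyset\mathfrak W)\otimes\mathfrak D_{2n}.$$

*Proof.* Let $\mathfrak I_1\simeq\mathfrak I_2$, and let $R$ be a loop lumping relating the initial states.

Their $\otimes$-products with $\mathfrak K$ are related by $\approx$ and $\sim$, by Theorem 1. Upper class sums and self-loop bounds multiply under $\otimes$, so $R\times\mathrm{Id}$ is a loop lumping on these products.

Their interleavings with $\mathfrak K$ are bisimilar, by Theorem 4. When $C$ is a class of $R$, every quantity in Lemma 6 depends on $s$ only through its class. So $R\times\mathrm{Id}$ is both a lumping and a loop lumping on the interleavings. By symmetry of the operators, $\simeq$ is a congruence. In particular, related IMDPs pass the three tests.

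Conversely, suppose that $\mathfrak I_1$ and $\mathfrak I_2$ pass the tests. The first gives $\mathfrak I_1\sim\mathfrak I_2$. By Theorem 1, the second gives $\mathfrak I_1\approx\mathfrak I_2$, and the third gives a lumping relating the initial states of $\mathfrak I_1\parallel_\emptyset\mathfrak W$ and $\mathfrak I_2\parallel_\emptyset\mathfrak W$. Because of the fresh proposition, its classes have the form $C\times\{b\}$. They thus define two label-respecting equivalences $Q_0$ and $Q_1$ on the states of $\mathfrak I_1$ and $\mathfrak I_2$, and $Q_0$ relates the initial states.

Let $(s,t)\in Q_0$. By Lemma 6, $u((s,0),C\times\{1\})$ is $1$ if $s\in C$ and $0$ otherwise. So $(s,t)\in Q_1$, that is, $Q_0\subseteq Q_1$.

Also $u((s,0),C\times\{0\})=u(s,C)$. Hence $u(s,C)=u(t,C)$ for all classes of $Q_0$, and therefore for all classes of $Q_1$.

Now let $C$ be the $Q_1$-class of $s$ and $t$. Comparing the bounds from $(s,1)$ and $(t,1)$ to $C\times\{1\}$ gives
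$$\ell(s,s)=\ell(t,t),\qquad u(s,C)+1-u(s,s)=u(t,C)+1-u(t,t).$$
So $u(s,s)=u(t,t)$, and $Q_0$ is a loop lumping. Thus $\mathfrak I_1\simeq\mathfrak I_2$.

Every pair in a congruence contained in $\sim$ passes the tests, so $\simeq$ is the coarsest such congruence. ∎

**Example 2.** An unlabelled self-loop and an unlabelled deterministic cycle of length two are related by $\sim$ and $\approx$, but not by $\approx^\circ$. The third context separates them. So $\sim$ fails to be preserved by nested uses of the operators of [1] even when every component is an ordinary Markov chain. ◆

### 5.3. Preserving Bisimilarity under Synchronisation

We finally ask whether Theorem 2 extends to $\parallel_\Sigma$. Actions in $\Sigma$ are visible to the partner, so the bisimilarity to preserve is $\sim_\Sigma$.

The *exact composition* $\mathfrak I\times_\Sigma\mathfrak K$ is obtained from $\mathfrak I\parallel_\Sigma\mathfrak K$ as follows. In each state $(s,v)$, replace each $a\in\Sigma$ by one action for every product of a vertex of $\mathcal P(s,a)$ with a vertex of $\mathcal P(v,a)$. Call an operator $\circ$ a *$\Sigma$-repair* if $\sim_\Sigma$ is a congruence for it and
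$$\mathfrak I\times_\Sigma\mathfrak K\preceq\mathfrak I\circ\mathfrak K\preceq\mathfrak I\parallel_\Sigma\mathfrak K\qquad\text{for all }\mathfrak I,\mathfrak K.$$

**Theorem 6.** *Let $\Sigma$ be finite and nonempty.*

1. *There is a $\Sigma$-repair with no more states or actions than $\parallel_\Sigma$. It is computable in polynomial time on operands without internal actions.*
2. *A $\Sigma$-repair computable in polynomial time on all operands exists if and only if $\mathrm P=\mathrm{NP}$.*

*Proof. Construction.* Let $R$ be the largest $\Sigma$-bisimulation on $\mathfrak I$. The quotient $\mathsf Q(\mathfrak I)$ gives each class the actions of one representative $s$, with the sets $\mathcal P_R(s,a)$. These are boxes by Lemma 1, and we take their tight bounds. The boxes for $a\in\Sigma$ and the convex hull of the internal boxes do not depend on the representative. Put
$$\mathfrak I\circ\mathfrak K=\mathsf Q(\mathfrak I)\parallel_\Sigma\mathsf Q(\mathfrak K).$$

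The map $\pi(s,v)=([s],[v])$ sends feasible distributions of $\mathfrak I\times_\Sigma\mathfrak K$ to feasible distributions of $\mathfrak I\circ\mathfrak K$. Its graph is the first required simulation.

Conversely, every distribution feasible in $\pi(s,v)$ is the image of one feasible in the state $(s,v)$ of $\mathfrak I\parallel_\Sigma\mathfrak K$. For internal actions, this follows from equality of the internal hulls. For $a\in\Sigma$, the tight intervals of each quotient lie within the summed intervals. This inclusion survives multiplication, so Lemma 1 applies. The inverse of the graph of $\pi$ is thus the second simulation.

Suppose $\mathfrak I_1\sim_\Sigma\mathfrak I_2$. The largest $\Sigma$-bisimulation on their union restricts to the largest one on each. Pair the two parts of each class, as in Lemma 3. Equal boxes have equal tight bounds, so this pairing shows $\mathsf Q(\mathfrak I_1)\approx_\Sigma\mathsf Q(\mathfrak I_2)$. Congruence now follows from Theorem 4.

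*Complexity of the construction.* Partition refinement computes $R$ with polynomially many comparisons. Boxes for $a\in\Sigma$ are compared through their tight bounds, which proves (1).

Inequality of two internal hulls is in NP. Guess a vertex of one of the boxes; it has all but at most one coordinate at a bound, and hence polynomial size. Then verify by linear programming that it lies outside the other hull. If $\mathrm P=\mathrm{NP}$, the construction therefore takes polynomial time on all operands.

*Hardness.* Let $\circ$ be any polynomial-time $\Sigma$-repair, and fix $a\in\Sigma$. We decide the coNP-complete problem of whether a formula $\varphi$ in disjunctive normal form is a tautology. Encoding terms as faces of a cube is a standard device; compare the coNP-hardness of $\sim$ in [3].

Let $\varphi$ have length $k$ and $d\ge1$ variables. We may assume that it has at least one term and that every term is consistent. Take distinctly labelled states $y_0,\dots,y_d$, each with an internal self-loop. The distributions on these states with $\mu(y_j)\le1/d$ for all $j\ge1$ form a $d$-dimensional cube. Its vertices correspond to truth assignments, with $\mu(y_j)=1/d$ meaning that variable $j$ is true. Each term of $\varphi$ defines a face, which is a box. The convex hull of these faces is the whole cube exactly when $\varphi$ is a tautology.

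The IMDP $\mathfrak I_\varphi$ has these states and the following ones, for $1\le i\le2k$.

- A state $\alpha_i$, labelled $\{q_i\}$, with one internal action whose box is the cube.
- A state $\beta_i$, also labelled $\{q_i\}$, with one internal action for the face of each term.
- An unlabelled state $r_i$, with one internal action that moves uniformly to $\alpha_i$ and the states $\beta_j$ with $j\ne i$.
- An unlabelled initial state that enables only $a$, with interval $[0,1/k]$ to each $r_i$.

Name the action of the fair coin $\mathfrak D_2$ by $a$, and compute $\mathfrak J=\mathfrak I_\varphi\circ\mathfrak D_2$. This takes time polynomial in $k$.

Suppose that $\varphi$ is a tautology. Then $\alpha_i$ and $\beta_i$ are $\Sigma$-bisimilar for every $i$, and so all the $r_i$ are $\Sigma$-bisimilar. Thus $\mathfrak I_\varphi\sim_\Sigma\mathfrak I'$, where $\mathfrak I'$ differs only in that $a$ leads surely to $r_1$. It follows that
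$$\mathrm{hd}(\mathfrak J)=\mathrm{hd}(\mathfrak I'\circ\mathfrak D_2)\le\mathrm{hd}(\mathfrak I'\parallel_\Sigma\mathfrak D_2)=1/2.$$

Suppose that $\varphi$ is not a tautology. In both $\mathfrak E=\mathfrak I_\varphi\times_\Sigma\mathfrak D_2$ and $\mathfrak G=\mathfrak I_\varphi\parallel_\Sigma\mathfrak D_2$, the coin is blocked after the first step. A falsifying vertex of the cube shows that $(\alpha_i,c)\not\preceq(\beta_i,c)$. For $j\ne i$, the only successor of $(r_j,c)$ satisfying $q_i$ is $(\beta_i,c)$. Hence $(r_i,c)\not\preceq(r_j,c)$. States with different coin values have different labels.

Lemma 5 therefore applies with $e_{i,c}$ and $g_{i,c}$ equal to $(r_i,c)$. For all large $k$, the polynomial time bound leaves $\mathfrak J$ with fewer than $\binom{2k}k$ actions. So $\mathrm{hd}(\mathfrak J)>1/2$.

By Lemma 1, $\mathrm{hd}(\mathfrak J)$ is computable in polynomial time. Comparing it with $1/2$ decides all sufficiently long formulas, so $\mathrm P=\mathrm{NP}$. ∎

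## 6. Concluding Remarks

The spurious distributions introduced by multiplying interval bounds depend on how a component is presented, and so bisimilar components can behave differently in a product. We have determined exactly which components are interchangeable under the operators of [1] and under interval-arithmetic composition with synchronisation. For the synchronous product, bisimilarity itself can be kept by passing to $\boxtimes$, in polynomial time and without losing precision. Theorems 3 and 6 mark the limits of such repairs.

We do not claim that $\boxtimes$ is the most precise faithful product computable in polynomial time. The corresponding questions for the competitive semantics of [5] are also not addressed here.
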